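\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\hS}{\widehat S}
\newcommand{\hl}{\widehat\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\indep}{\perp\!\!\!\perp}
\DeclareMathOperator{\ATE}{ATE}
\DeclareMathOperator{\CATE}{CATE}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
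\DeclareMathOperator{\poly}{poly}

\title{From Average to Individual Survival Effects under an Unrestricted Propensity Score: A Reduction with Optimal Quadratic Sample Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The average treatment effect is usually regarded as the easy target of an observational study, and the conditional average treatment effect (CATE) as the hard one. We prove that, when the propensity score is not modelled, estimating average survival differences and learning individual survival functions are equivalent in polynomial time. We assume ignorability, non-informative censoring, positivity, bounded hazards, and a model in which either arm may be replaced by a covariate-free one. Take any algorithm that estimates the average difference at each horizon from $n$ records with bias $\eps$, for all covariate laws and all propensity scores within $\kappa$ of $1/2$. We turn it into a learner of both conditional survival functions with mean squared error $O(\eps/\kappa)$. The learner uses $O(n^2\kappa^4/\eps^4)$ records and polynomially many calls to the algorithm. The exponent of $n$ is optimal.

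We also prove that balancing a class of functions without looking at outcomes, for all covariate laws, is equivalent to weak agnostic learning of that class. The Learning With Errors assumption then gives two separations. In a single-index model with an oscillating risk, a randomized trial yields every individual survival function in polynomial time, whereas an ignorable observational study does not yield the sign of the average effect. In a one-neuron proportional hazards model, adjustment to inverse-polynomial accuracy is tractable with the outcomes, but not by outcome-blind weights.
\end{abstract}

\section{Introduction}

Treatment effects can be reported for a population or for a patient with given covariates. The first task is handled by matching and weighting. The second has motivated flexible predictors of the conditional average treatment effect (CATE), among them the SurvCaus network of Abraich, Guilloux and Hanczar \cite{survcaus}. That network fits the factual and counterfactual survival functions of each patient while balancing a learned representation. As in \cite{survcaus}, ``individual'' will mean conditional on the covariates.

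In a randomized trial the two tasks are very different. If dropout does not depend on the covariates, two Kaplan--Meier curves give the average effect, however complicated the individual survival functions are.

In an observational study the average must be adjusted for confounding. One may hope that this remains easier than individual prediction, since only one number per horizon is wanted. Risk bounds such as those of \cite{survcaus,johansson,shalit} do not decide the matter. They bound the error by a training objective and leave open whether that objective, or any other, can be made small in reasonable time.

We answer this question for general survival models and for all polynomial-time algorithms. Unless it restricts the propensity score, a method that adjusts the average survival curves can be used to predict the individual ones.

\paragraph{Contributions.} We work under ignorability, non-informative censoring, positivity and bounded hazards.
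\begin{itemize}
\item We give a black-box reduction from individual survival functions to average survival differences, for models in which either arm may be made covariate-free. It needs no model of the propensity score or of censoring. At fixed accuracy, $n$ records for the average become $O(n^2)$ records for the individual curves, and the square is necessary (Sections~\ref{sec:problem}--\ref{sec:procedure}).
\item Assuming that Learning With Errors (LWE) is hard, we exhibit a single-index model in which the \emph{average} effect of an observational study is intractable, although the \emph{individual} curves of a trial are tractable (Section~\ref{sec:trial}).
\item We show that distribution-free balancing without outcomes is equivalent to weak agnostic learning. Under LWE, and at inverse-polynomial accuracy, it is strictly harder than adjustment with outcomes (Section~\ref{sec:blind}).
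\end{itemize}

\section{Related works}

Representation balancing was analysed in \cite{shalit,johansson} and carried over to censored outcomes in \cite{survcaus,survite}. For average effects, a large literature starts from an outcome model or learner and builds a debiased estimator. See \cite{hirshberg} for balancing weights, \cite{pham} for survival outcomes and \cite{gu} for black-box learners. Our reduction goes in the opposite direction. Robins and Ritov \cite{robinsritov} and Aronow et al.\ \cite{aronow} show that trials have a statistical advantage when the outcome model is unrestricted. In our separation the model is parametric and the advantage is computational.

The closest results are the equivalences between learning and refutation of Vadhan \cite{vadhan} and of Kothari and Livni \cite{kothari}. They concern fully observed binary labels, and we borrow their plan of turning a distinguisher into a weak predictor and boosting it. Two further ingredients are needed here. First, censoring hides the label whose mean we want to learn, which we handle by a monotonicity inequality for martingale residuals. Second, the usual hybrid argument gives a predictor with advantage $1/n$, so that boosting takes $n^2$ rounds of $n$ records. We reach the optimal total of $n^2$ with subsampled pseudo-values. These are related to the pseudo-observations of \cite{andersen}, and their variance is computed by Hoeffding's decomposition \cite{hoeffding}. The example showing that the square is necessary is a second-order $U$-statistic of the kind used in \cite{hoif,kong}.

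It is known that weak agnostic learners yield multiaccurate predictors, and that these adjust for covariate shift \cite{hkrr,kim}. A single multiaccurate predictor need not yield a weak learner \cite{casacuberta}. We obtain a converse by running the balancing algorithm on many inputs.

Periodic single-index models are known to be hard to learn under lattice assumptions \cite{clwe,song,gvv}. Such models are hard in a trial as well, so they do not separate the two designs for individual prediction. We use the propensity score to cancel a signal that a trial would reveal. The reduction relies on the Gaussian lifting of \cite{gvv}, with a frequency that changes from record to record as in \cite{dkmr}. The hardness of agnostically learning one neuron follows \cite{dkr}.

\section{Problem Statement and Background}\label{sec:problem}

\subsection{Notations and context}

A patient has covariates $X\in\mathcal X\subset\mathbb R^d$, a treatment $T\in\{0,1\}$, potential survival times $Y(0),Y(1)$ and a censoring time $C\in[0,\tau]$. With $Y=Y(T)$, the \emph{record} of the patient is $(X,T,Y^c,\delta)$, where $Y^c=Y\wedge C$ and $\delta=\one\{Y\le C\}$. A \emph{study} is a joint law for these variables, from which we see independent records. We write
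\begin{gather*}
e(x)=\Prob(T=1\mid X=x),\qquad S_t(s,x)=\Prob(Y(t)>s\mid X=x),\\
G_t(s,x)=\Prob(C\ge s\mid X=x,T=t),
\end{gather*}
and $P_t$ for the law of $X$ given $T=t$. The study is a \emph{trial} if $e\equiv1/2$, and has \emph{no dropout} if $C=\tau$.

\begin{assumption}\label{ass:causal}
We have $(Y(0),Y(1))\indep T\mid X$ and $Y\indep C\mid X,T$. For some $\eta\in(0,1/4]$ and all $x,t$, we have $\eta\le e(x)\le1-\eta$ and $G_t(\tau,x)\ge\eta$.
\end{assumption}

\begin{assumption}\label{ass:hazard}
On $[0,\tau]$, $S_t(s,x)=\exp(-\int_0^s\lambda_t(u,x)\,du)$ with $0\le\lambda_t\le1$.
\end{assumption}

Both assumptions are in force throughout. Any constant bound on the hazards reduces to the second by a change of time unit. Beyond positivity, $e$ and $G_t$ are arbitrary measurable functions of $x$.

We fix a covariate-free survival function $S_\circ$ with hazard at most one, which we can evaluate and sample from. The letter $K$ denotes constants that depend only on $\tau$. Algorithms may be randomized. A polynomial-time learner must return functions that can be evaluated in polynomial time. Real numbers are handled with polynomially many bits and, as is customary, rounding errors are omitted.

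\subsection{Problem formulation}

The two estimands are
\[
\ATE(s)=\E\big[S_1(s,X)-S_0(s,X)\big],\qquad \CATE(x)=S_1(\tau,x)-S_0(\tau,x).
\]

\begin{definition}
For a function $u$ on $[0,\tau]$, put $|u|_\tau^2=u(\tau)^2+\int_0^\tau u(s)^2ds$. The individual risk of $\hS=(\hS_0,\hS_1)$ is
\[
\Err(\hS)=\sum_{t=0,1}\E_X\big|\hS_t(\cdot,X)-S_t(\cdot,X)\big|_\tau^2 .
\]
\end{definition}

The expectation is over the whole population, so it covers counterfactual curves as well as factual ones. The mean squared error of the plug-in CATE, called the PEHE in \cite{survcaus}, is at most $2\Err(\hS)$.

We will ask the estimator of the average to be accurate only on the following studies.

\begin{definition}
Let $0<\kappa\le1/2$. A \emph{$\kappa$-companion} of a study is obtained by choosing an arm $t$ and a law $Q$ with $|dQ/dP_t-1|\le\kappa$. With probability $1/2$, its record is drawn from arm $t$ of the original study. Otherwise the record has treatment $1-t$, covariates drawn from $Q$, survival function $S_\circ$ and no dropout.
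\end{definition}

A companion has potential survival functions $S_t$ and $S_\circ$, and it satisfies both assumptions. It assigns arm $t$ with probability $(1+dQ/dP_t)^{-1}$, which is within $\kappa$ of $1/2$. It is therefore only weakly confounded. Our main result is the following.

\begin{theorem}[From average to individual effects]\label{thm:main}
Let $0<\eps\le\kappa\le1/2$. Let $\A$ be an algorithm that maps a horizon $s$ and $n$ records to a number $\A_s\in[-1,1]$. Consider a study such that
\begin{equation}\label{eq:bias}
|\E\A_s-\ATE(s)|\le\eps\quad\text{for all }s\in[0,\tau],\text{ in each of its $\kappa$-companions.}
\end{equation}
Then the procedure of Section~\ref{sec:procedure} uses at most $Kn^2(\kappa/\eps)^4$ records from each arm and returns $\hS$ with
\[
\E\Err(\hS)\le\frac{K}{\eta^2}\,\frac{\eps}{\kappa}.
\]
Training, and evaluating $\hS$ at a point, take $\poly(n,\kappa/\eps)$ operations and calls to $\A$.
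\end{theorem}

Without dropout, an unadjusted comparison of the two arms of a companion has bias at most $\kappa$. The ratio $\eps/\kappa$ thus measures the share of the confounding bias that $\A$ fails to remove. Neither this ratio nor the factor $n^2$ can be improved.

\begin{proposition}[Optimality]\label{prop:sharp}
Let $\tau=1$ and fix $0<\eps\le\kappa\le1/2$. There is an absolute constant $c>0$ with the following properties.
\begin{enumerate}
\item[(i)] For all large $n$, there are a family of studies and a polynomial-time $\A$ on $n$ records that satisfies \eqref{eq:bias} for each of them, such that any learner with at most $c\eps^2n^2$ records per arm has worst-case expected risk at least $c$.
\item[(ii)] Under the LWE Assumption~\ref{ass:lwe} below, there are a family of studies and a polynomial-time $\A$ satisfying \eqref{eq:bias}, such that no polynomial-time learner has worst-case expected risk at most $c\eps/\kappa$ for all large $d$.
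\end{enumerate}
\end{proposition}

A \emph{model} $\mathcal H_d$ is a set of pairs $(S_0,S_1)$. We say that it has a \emph{reference arm} if it contains $(S_\circ,S_1)$ and $(S_0,S_\circ)$ whenever it contains $(S_0,S_1)$. This holds for a network with a shared representation and two separately parametrized heads, provided each head can output $S_\circ$.

\begin{corollary}[Equivalence]\label{cor:equiv}
Fix $\eta$ and $\tau$, and let $\mathcal H_d$ have a reference arm. Consider all studies with $(S_0,S_1)\in\mathcal H_d$ and any covariate law on $\mathcal X$. Let $1/\poly(d)\le\kappa\le1/2$ be known. If one of the following tasks can be done for all $\eps>0$ in time $\poly(d,1/\eps)$, then so can the others:
\begin{enumerate}
\item[(a)] estimate $\ATE(s)$, for any given $s$, with mean absolute error $\eps$ in every study;
\item[(b)] do so in every study with $|e-1/2|\le\kappa$;
\item[(c)] return $\hS$ with $\E\Err(\hS)\le\eps$ in every study.
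\end{enumerate}
\end{corollary}

The proofs of these three statements are in Appendix~\ref{app:main}.

\section{Bounding the Individual Risk}\label{sec:bounds}

We treat arm $1$ and write $S,\lambda,G,P$ for $S_1,\lambda_1,G_1,P_1$. Arm $0$ is handled in the same way, with $-\A$ in place of $\A$. We denote by $\Pi_Q$ the law of a record in the companion with $t=1$ and control covariates $Q$. In that companion,
\begin{equation}\label{eq:atecomp}
\ATE(s)=\tfrac12\E_PS(s,X)+\tfrac12\E_QS(s,X)-S_\circ(s).
\end{equation}
The three lemmas of this section are proved in Appendix~\ref{app:bounds}.

\subsection{Martingale residuals}

Let $\hl\in[0,1]$ be a candidate hazard with survival function $\hS$. Given $X$, its martingale residual has drift $GS(\lambda-\hl)$. The factor $G$ is unknown, and we will not estimate it. The next lemma gives a test function that detects the error of $\hS$ for every $G$ at once.

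\begin{lemma}\label{lem:mono}
Let $W(s)=1+\tau-s$ and $a=W\,(\hS-S)/\hS^2$. For every $x$,
\[
\int_0^\tau a\,G\,S\,(\lambda-\hl)\,ds\ \ge\ \frac\eta2\,\big|\hS(\cdot,x)-S(\cdot,x)\big|^2_\tau .
\]
\end{lemma}

The test function $a$ is \emph{affine} in the unknown $S$. Its correlation with a residual is therefore a weighted population average of $S$, plus an observable term. This is the kind of quantity that $\A$ estimates.

\subsection{Reweighting by a residual}

Let $m\ge1$ be an integer, and let $(X,\rho)$ be a pair that we can sample, with
\begin{equation}\label{eq:rho}
X\sim P,\qquad -1/m\le\rho\le1,\qquad \E[\rho\mid X]\le1/m .
\end{equation}
Draw $m$ copies of the pair and mark each with probability $\kappa(\rho+1/m)/2$. Return the covariates of the first marked copy or, if none is marked, those of a new copy. Call $Q_\rho$ the law of the result.

\begin{lemma}\label{lem:tilt}
We have $|dQ_\rho/dP-1|\le\kappa$. There is $c_\rho\in[\kappa m/4,\kappa m/2]$ such that, for every bounded $u$,
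\[
\E_{Q_\rho}u-\E_Pu=c_\rho\Cov\big(\rho,u(X)\big).
\]
\end{lemma}

When $\rho$ is a residual, this selects patients according to their outcomes. We then discard those outcomes and enrol the patients as controls, with survival times simulated from $S_\circ$. The resulting study is ignorable: it is the companion $\Pi_{Q_\rho}$.

\subsection{Derivation of the pseudo-values}\label{sec:pseudo}

Given $\rho$ and a horizon $s$, we build a random function $g$ that stands in for $S(s,\cdot)$.
\begin{enumerate}
\item Draw $X_0\sim P$ and a data set $D_0$ of $n$ records from $\Pi_P$.
\item Draw $U$ uniformly on $[0,1]$, and then a pool of $2n$ records from $\Pi_{(1-U)P+UQ_\rho}$.
\item Independently for $l=1,\dots,n$, choose $n-1$ records of the pool without replacement. Add a control whose covariates $x$ are left blank and whose outcome is simulated from $S_\circ$. Shuffle the records, and call the result $D_l(x)$.
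\item Fix independent random seeds for $\A$, one for each $l=0,\dots,n$, and set
\[
g(x)=S_\circ(s)+\A_s(D_0)+\sum_{l=1}^n\big[\A_s(D_l(x))-\A_s(D_l(X_0))\big].
\]
\end{enumerate}
If one treated record gives one copy of $(X,\rho)$, this uses at most $6nm$ treated records.

\begin{lemma}\label{lem:pseudo}
Assume \eqref{eq:bias} and \eqref{eq:rho}. For $(X,\rho)$ independent of $g$,
\[
\big|\E\big[\rho\,\big(g(X)-S(s,X)\big)\big]\big|\le\frac{17\eps}{\kappa m},\qquad \E\,g(X)^2\le32n .
\]
\end{lemma}

The function $g$ need not be close to $S(s,\cdot)$. It only has, on average, nearly the same correlation with the residual from which it was built. The obvious bound on its second moment is of order $n^2$. Subsampling the pool lowers it to order $n$, which is what gives the optimal sample cost.

\section{The Learning Procedure}\label{sec:procedure}

Put $\xi=\eps/\kappa$, $m=\lceil1/\xi\rceil$, $\beta=\xi/n$ and $R=\lceil n/\xi^2\rceil$.

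\paragraph{Time grid.} Let $J=\lceil m\tau\rceil$, $s_j=(j/m)\wedge\tau$ and $I_j=(s_{j-1},s_j]$. The current hazard takes the value $\hl_j(x)\in[0,1]$ on $I_j$, and $\hS$ is its survival function. We start from $\hl=0$.

\paragraph{Residuals.} For a treated record, define
\[
M_j=\delta\,\one\{Y^c\in I_j\}-\hl_j(X)\int_{I_j}\one\{Y^c\ge s\}\,ds,\qquad
\rho_j=\frac{e^{-2\tau}M_j}{\hS(s_j,X)^2}.
\]
Assumption~\ref{ass:causal} gives
\begin{equation}\label{eq:drift}
\E[M_j\mid X]=\int_{I_j}G\,S\,(\lambda-\hl)\,ds .
\end{equation}
Since $\hS\ge e^{-\tau}$, each $\rho_j$ satisfies \eqref{eq:rho}.

\paragraph{Update.} In each round and for each $j$, use fresh records to build the function $g_j$ of Section~\ref{sec:pseudo} for $\rho_j$ and $s_j$. Then update all intervals simultaneously:
\[
v_j=W(s_j)\,\frac{\hS(s_j,\cdot)-g_j}{\hS(s_j,\cdot)^2},\qquad
\hl_j\leftarrow\min\{1,\max\{0,\hl_j+\beta v_j\}\}.
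\]

\paragraph{Output.} Run $R$ rounds and return the average of the survival functions held at the start of these rounds.

\paragraph{Cost.} The procedure uses at most $6nmJR\le Kn^2/\xi^4$ treated records. To evaluate the current hazard at $x$, we replay the updates in order. Each $g_j$ is stored through its data sets and seeds, so this takes $O(nJR)$ calls to $\A$. Training needs at most one such evaluation per record.

\section{Separations}\label{sec:sep}

In place of experiments, we compare study designs and adjustment strategies over all polynomial-time algorithms. The negative results use the following assumption.

\begin{assumption}[LWE]\label{ass:lwe}
Let $\theta$ be uniform on $\{\pm d^{-1/2}\}^d$. Given $\theta$, draw independent pairs $(u,\ \sqrt d\,\theta^\top u+N\bmod1)$, where $u$ is uniform on $[0,1)^d$ and $N\sim\mathcal N(0,1/100)$ is independent of $u$. Every polynomial-time algorithm has advantage $o(1)$ in distinguishing polynomially many such pairs from uniform points of $[0,1)^{d+1}$.
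\end{assumption}

This form of LWE follows from the usual one \cite{micciancio,gvv}, and hence from the worst-case quantum hardness of approximating lattice problems within polynomial factors \cite{regev}. We use it only as stated. The proofs for this section are in Appendix~\ref{app:sep}.

\subsection{Trials and observational studies}\label{sec:trial}

Let $\tau=1$, $X\sim\mathcal N(0,I_d)$, and $z=\theta^\top x$ for an unknown unit vector $\theta$. Let $\varsigma\in\{\pm1\}$ be an unknown sign. Put $\gamma=9d$ and $h(z)=(2+\sin z)/3$. For known $b,\nu\in[0,1/4]$, consider
\begin{align}
S_t(s,x)&=1-\frac s4\Big[1+b\cos\gamma z-(2t-1)\,\frac{\varsigma b\nu}{2}\,h(z)\Big],\label{eq:model}\\
e(x)&=\tfrac12\big[1+\varsigma\nu\,h(z)\cos\gamma z\big].\label{eq:prop}
\end{align}
The hazards are below one, and $\CATE(x)=\varsigma b\nu h(z)/4$. If $b\nu>0$, the CATE has the sign $\varsigma$ at every $x$.

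\begin{theorem}\label{thm:trial}
In model \eqref{eq:model}, let $1/b$ and $1/\nu$ be at most polynomial in $d$.
\begin{enumerate}
\item[(i)] In a trial, with any covariate-dependent dropout whose hazard is at most one, an algorithm achieves $\E\Err\le\eps$ in time $\poly(d,1/\eps)$.
\end{enumerate}
Now take the propensity score \eqref{eq:prop} and no dropout. Let $\theta$ be uniform on $\{\pm d^{-1/2}\}^d$, and suppose that Assumption~\ref{ass:lwe} holds.
\begin{enumerate}
\item[(ii)] For either $\varsigma$, the records are computationally indistinguishable from those of a trial with $b=0$. In particular, no polynomial-time algorithm finds a uniformly random sign $\varsigma$ with probability above $1/2+o(1)$.
\item[(iii)] No polynomial-time learner has $\E\Err\le b^2/1000$ for all large $d$. This also holds for $\nu=0$.
\end{enumerate}
\end{theorem}

\begin{remark}
The obstacle is computational. For $b=\nu=1/4$, the regression functions $\E[\delta\mid X,T]$ with opposite signs are a constant distance apart in $L^2$. By Hoeffding's inequality, least squares over the $2^{d+1}$ values of $(\theta,\varsigma)$ finds the sign from $O(d)$ records. Other choices of parameters are also informative. With $b=1/\gamma$, the curves are $1$-Lipschitz in the representation $z$. With $b=1/4$ and $\nu=d^{-10}$, moving the assignment probabilities by less than $d^{-10}$ changes an attainable risk of $o(1)$ into a constant.
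\end{remark}

The theorem applies to any polynomial-time training of a balanced representation, whatever its architecture or penalty weight. Every efficient balance diagnostic also behaves on this study as it would on a trial.

\subsection{Balancing with and without outcomes}\label{sec:blind}

SurvCaus learns its weights and representation together with the outcome model. A classical recommendation is instead to balance before looking at outcomes \cite{rubin}. We now identify the computational cost of that choice. Fix $\kappa\in(0,1/2]$ and a class $\mathcal L_d$ of functions from $\mathcal X$ to $[-1,1]$.

\begin{definition}
A \emph{balancer} receives independent samples $X_1,\dots,X_n\sim P$ and $X_1',\dots,X_n'\sim Q$, and returns $w\in[-1,1]^n$. It has accuracy $\eps$ at $P$ if
\[
\Big|\E\sum_iw_i\ell(X_i)-\E_Q\ell\Big|\le\eps
\]
for all $\ell\in\mathcal L_d$ and all $Q$ with $|dQ/dP-1|\le\kappa$.

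A \emph{weak agnostic learner} receives $\eps$ and copies of a pair $(X,\rho)$ with $|\rho|\le1$. Whenever $|\E[\rho\,\ell(X)]|\ge\eps$ for some $\ell\in\mathcal L_d$, it returns, with probability at least $2/3$, a function $f$ with $|f|\le1$ and $\E[\rho f(X)]\ge1/\poly(d,1/\eps)$.
\end{definition}

The requirement on a balancer is weaker than a small expected integral probability metric over $\mathcal L_d$. The balancer does not have to compute that metric or certify its weights.

\begin{theorem}\label{thm:blind}
\leavevmode
\begin{enumerate}
\item[(i)] The class $\mathcal L_d$ has a balancer with accuracy $\eps$ at every $P$, running in time $\poly(d,1/\eps)$, if and only if it has a weak agnostic learner for every covariate law, running in time $\poly(d,1/\eps)$.
\item[(ii)] Consider the hazards $\lambda_t(s,x)=\exp(\min\{\theta_t^\top x,0\})$ with $\|\theta_t\|\le1$. In every study with $\E\|X\|^2\le2d$, one achieves $\E\Err\le\eps$ in time $\poly(d,1/\eps,1/\eta)$. However, under Assumption~\ref{ass:lwe} and for each $c>0$, no polynomial-time balancer for the functions $S_1(\tau,\cdot)$ of this model has accuracy $d^{-c}$ at $\mathcal N(0,I_d)$ for all large $d$.
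\end{enumerate}
\end{theorem}

\section{Conclusion and discussion}

For survival models with bounded hazards and a reference arm, adjusting the average curves under an unrestricted propensity score is polynomially equivalent to learning the individual curves. At fixed accuracy, aiming only at the average can save a square root in the sample size, and no more. Under LWE, randomization can save a superpolynomial amount of computation, and so can the use of outcomes during balancing.

These results have limits. Theorem~\ref{thm:main} says nothing about estimators whose validity rests on a known or modelled propensity score. We do not claim that its fourth power of $\kappa/\eps$ is optimal, and the procedure is meant as a reduction and not as a practical method. The hard instances oscillate rapidly, so they rule out uniform guarantees without predicting failure on a given clinical data set.

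The reduction queries the average effect at a whole grid of horizons. Whether one horizon suffices under covariate-dependent censoring remains open, as does the case of time-varying treatments.

\appendix

\section{Details for Section~\ref{sec:bounds}}\label{app:bounds}

\paragraph{Proof of Lemma~\ref{lem:mono}.}
Fix $x$ and let $V=S/\hS-1$. This function is absolutely continuous, with $V(0)=0$ and $V'=(S/\hS)(\hl-\lambda)$. Thus $S(\lambda-\hl)=-\hS V'$ and $a=-WV/\hS$, so the integrand equals $GWVV'$.

Let $C$ have the law of the censoring time given $X=x$ and $T=1$. By Fubini's theorem and an integration by parts with $W'=-1$,
\[
\int_0^\tau GWVV'=\E\int_0^CWVV'=\frac12\,\E\Big[W(C)V(C)^2+\int_0^CV^2\Big].
\]
The bracket is nonnegative. It equals $|V|_\tau^2$ on the event $C=\tau$, which has probability at least $\eta$. Finally, $|S-\hS|=\hS|V|\le|V|$. \qed

\paragraph{Proof of Lemma~\ref{lem:tilt}.}
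The marking probability lies in $[0,1]$. Let $r(x)\in[0,\kappa/m]$ be its conditional mean given $X=x$. Put $q=\E_Pr$ and $L=\sum_{i=0}^{m-1}(1-q)^i$. Since $1-i/m\le(1-q)^i\le1$, we have $m/2\le L\le m$. Summing over the position of the first mark gives
\[
\frac{dQ_\rho}{dP}=Lr+(1-q)^m=1+L(r-q).
\]
The first claim follows. So does the second, with $c_\rho=L\kappa/2$. \qed

\paragraph{Proof of Lemma~\ref{lem:pseudo}.}
Write $Q=Q_\rho$ and $\Pi^u=\Pi_{(1-u)P+uQ}$. Let $\bar\A$ be the average of $\A_s$ over its seed and over the orderings of its input. It is symmetric and bounded by one. Let $o_x$ denote a simulated control record with covariates $x$.

\emph{Mean.} Put $F(u)=\int\bar\A\,d(\Pi^u)^{\otimes n}$ and $k_u(x)=\E\bar\A(o_x,O_2,\dots,O_n)$, where the $O_i$ are independent with law $\Pi^u$. The law $\Pi^u$ is affine in $u$, and only its control half varies. Therefore
\[
F'(u)=\frac n2\,(\E_Q-\E_P)k_u .
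\]
The mean of $g(x)$ over its construction is
\[
\bar g(x)=S_\circ(s)+F(0)+n\int_0^1\big[k_u(x)-\E_Pk_u\big]du .
\]
Hence $\E_P\bar g=S_\circ(s)+F(0)$ and $(\E_Q-\E_P)\bar g=2[F(1)-F(0)]$.

By Lemma~\ref{lem:tilt}, both $\Pi^0$ and $\Pi^1$ are $\kappa$-companions. Put $r=\bar g-S(s,\cdot)$. Then \eqref{eq:bias} and \eqref{eq:atecomp} give
\[
|\E_Pr|\le\eps,\qquad|(\E_Q-\E_P)r|\le4\eps .
\]
Lemma~\ref{lem:tilt} yields $|\Cov(\rho,r(X))|\le16\eps/(\kappa m)$. Since $|\E\rho|\le1/m$, the first claim follows.

\emph{Second moment.} Condition on $U=u$. The Hoeffding decomposition of $\bar\A$ under $\Pi^u$ is
\[
\bar\A(o_1,\dots,o_n)=\sum_{B\subset\{1,\dots,n\}}\alpha_{|B|}(o_B).
\]
Each $\alpha_k$ is symmetric and has mean zero in each argument. With $\sigma_k^2=\E\alpha_k^2$, orthogonality gives $\sum_{k\ge1}\binom nk\sigma_k^2\le1$.

Let $O_1,\dots,O_{2n}$ be the pool. Let $H(o)$ be the average of $\bar\A(o,O_{B'})$ over its subsets $B'$ of size $n-1$. A given set of size $k-1$ lies in a random $B'$ with probability
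\[
p_k=\binom{n-1}{k-1}\Big/\binom{2n}{k-1}\le2^{1-k}.
\]
It follows that
\[
H(o)-\int H\,d\Pi^u=\sum_{k=1}^np_k\sum_{B\subset\{1,\dots,2n\},\,|B|=k-1}\alpha_k(o,O_B).
\]
For $o\sim\Pi^u$ independent of the pool, these terms are orthogonal. Since $kp_k\le1$,
\begin{equation}\label{eq:var}
\E\Var_{\Pi^u}(H)=\sum_kp_k^2\binom{2n}{k-1}\sigma_k^2=\frac1n\sum_kk\,p_k\binom nk\sigma_k^2\le\frac1n .
\end{equation}

Let $\bar H(x)$ be the average of $H(o_x)$ over the simulated outcome. For $X\sim P$, the law of $o_X$ is at most $4\Pi^u$, because $\kappa\le1/2$. By Jensen's inequality, $\Var_P(\bar H)\le4\Var_{\Pi^u}(H)$.

Given the pool, $X$ and $X_0$, the $n$ summands in $g(X)$ are independent and bounded by $2$. Each has mean $\bar H(X)-\bar H(X_0)$. By \eqref{eq:var}, their sum has second moment at most
\[
4n+2n^2\,\E\Var_P(\bar H)\le12n .
\]
As $|S_\circ(s)+\A_s(D_0)|\le2$, we obtain $\E g(X)^2\le8+24n\le32n$. \qed

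\section{Details for Sections~\ref{sec:problem} and~\ref{sec:procedure}}\label{app:main}

\paragraph{Proof of Theorem~\ref{thm:main}.}
The cost was computed in Section~\ref{sec:procedure}. For the risk, consider the potential
\[
\Phi(\hl)=\E_P\int_0^\tau GS\,(\hl-\lambda)^2ds\in[0,\tau].
\]
Condition on the state $\hl$ at the start of a round, and let $\hl^+$ be the next state. In the expectations below, the record defining $X$, $M_j$ and $\rho_j$ is independent of the $g_j$.

Clipping to $[0,1]$ cannot increase $\Phi$, because $\lambda\in[0,1]$. Expanding the square and using \eqref{eq:drift},
\begin{equation}\label{eq:step}
\E\Phi(\hl^+)\le\Phi(\hl)-2\beta\sum_j\E[v_j(X)M_j]+\frac{\beta^2}{m}\sum_j\E\,v_j(X)^2 .
\end{equation}
By Lemma~\ref{lem:pseudo} and $\hS\ge e^{-\tau}$, the last term is at most $K\beta^2n=K\beta\xi$.

For the middle term, let $a$ be as in Lemma~\ref{lem:mono}. Then
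\[
\big(v_j(X)-a(s_j,X)\big)M_j=W(s_j)\,e^{2\tau}\rho_j\,\big(S(s_j,X)-g_j(X)\big).
\]
By Lemma~\ref{lem:pseudo}, the expectation of this quantity is at most $K\xi/m$ in absolute value. Moreover, $a$ is $K$-Lipschitz in time and $|GS(\lambda-\hl)|\le1$. Using \eqref{eq:drift}, $1/m\le\xi$ and Lemma~\ref{lem:mono},
\[
\sum_j\E[v_j(X)M_j]\ \ge\ \E_P\int_0^\tau aGS(\lambda-\hl)\,ds-K\xi\ \ge\ \frac\eta2\,\E_P|\hS-S|_\tau^2-K\xi .
\]
Inserting this in \eqref{eq:step} gives
\[
\beta\eta\,\E_P|\hS-S|^2_\tau\le\Phi(\hl)-\E\Phi(\hl^+)+K\beta\xi .
\]

Take expectations and average over the $R$ rounds. Since $\beta R\ge1/\xi$, the average of the expected errors is at most $K\xi/\eta$. By convexity, the same bound holds for the averaged survival function. The population law of $X$ has density $\Prob(T=1)/e\le1/\eta$ with respect to $P$, which costs another factor $1/\eta$. Adding the bound for arm $0$ completes the proof. \qed

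\paragraph{Proof of Corollary~\ref{cor:equiv}.}
Clearly (a) implies (b).

Assume (b). Since the model has a reference arm, every $\kappa$-companion of a study in the model is covered by (b). Clip the estimator to $[-1,1]$ and run it with accuracy $\kappa\eta^2\eps/K$. Theorem~\ref{thm:main} then gives (c). To obtain $N$ records from each arm, it suffices to draw $\lceil2N/\eta\rceil$ records, except with probability $2e^{-N/4}$.

Assume (c), and clip $\hS$ to $[0,1]$. Average $\hS_1-\hS_0$ over $N$ fresh covariates and independent uniform times in a subinterval of $[0,\tau]$ that contains $s$ and has length $r$. Since $\ATE$ is $1$-Lipschitz, the mean absolute error is at most $r+(2\E\Err/r)^{1/2}+N^{-1/2}$. This gives (a). \qed

\paragraph{Proof of Proposition~\ref{prop:sharp}.}
(i) Consider trials without dropout in which $X$ is uniform on $\{1,\dots,D\}$. Let $S_0=S_\circ$ and $S_1(s,x)=\exp(-s\mu_x)$, where $\mu\in\{0,1\}^D$. For two records, put
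\[
k(O,O')=T\,\big(\one\{Y^c\ge s\}-S_\circ(s)\big)\big(1+2D(1-T')\one\{X=X'\}\big).
\]
In a companion with $t=1$, the mean of $k$ is \eqref{eq:atecomp}. In a companion with $t=0$, both this mean and $\ATE(s)$ vanish.

In either case, each arm gives mass at most $3/(2D)$ to each point. Hence $|\E[k\mid O]|\le3$, $|\E[k\mid O']|\le3$ and $\E k^2\le KD$. The average of $k$ over ordered pairs of distinct records is therefore unbiased, with variance at most $K(1/n+D/n^2)$. Let $\A_s$ be this average, clipped to $[-1,1]$. Its bias is at most the square root of that bound. So \eqref{eq:bias} holds for large $n$ when $D=\lfloor c'\eps^2n^2\rfloor$ and $c'$ is small enough.

Now draw $\mu$ uniformly. With at most $D/2$ treated records, at least half the points carry no treated record. At each of these, $S_1(1,x)$ has posterior variance $(1-e^{-1})^2/4$. The Bayes risk is thus at least $1/25$.

(ii) Add to the covariates an independent flag that equals one with probability $\xi=\eps/\kappa$. Flagged patients follow \eqref{eq:model} with $b=1/4$ and $\nu=0$, and the others follow it with $b=0$. Take a trial without dropout, $n=1$ and
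\[
\A_s=(2T-1)(2\cdot\one\{Y^c\ge s\}-1).
\]
In a companion, the bias is $|(\E_Q-\E_{P_t})S_t(s,\cdot)|/2$. This is at most $\kappa\xi=\eps$, since $S_t(s,\cdot)$ is constant on unflagged patients. Unflagged records can be simulated. A learner with expected risk at most $\xi b^2/1000$ would therefore give one with expected risk at most $b^2/1000$ for the flagged population. This contradicts Theorem~\ref{thm:trial}(iii), which is proved below. \qed

\section{Details for Section~\ref{sec:sep}}\label{app:sep}

\subsection{Gaussian lifting}

The following step comes from \cite{gvv,dkmr}. We include the proof because we need the same $\theta$ at several frequencies.

\begin{lemma}\label{lem:lift}
Let $2\pi d\le\omega\le\poly(d)$. A polynomial-time map sends one input pair of Assumption~\ref{ass:lwe} to a pair $(X,\phi)$ with the following law, up to total variation $O(e^{-d})$. The vector $X$ is $\mathcal N(0,I_d)$. For an LWE input,
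\[
\E[\cos(\phi+\psi)\mid X]=c_0\cos(\omega\theta^\top X+\psi)\quad\text{for all }\psi,\qquad c_0=e^{-\pi^2/50}>4/5 .
\]
For a uniform input, $\phi$ is uniform on $[0,2\pi)$ and independent of $X$.
\end{lemma}

\begin{proof}
Let $L=\omega/(2\pi\sqrt d)\ge\sqrt d$, and let $p$ be the density of $\mathcal N(0,L^2I_d)$. Given $(u,y)$, draw $\tilde u\in u+\mathbb Z^d$ with probability proportional to $p(\tilde u)$, one coordinate at a time. Return $X=\tilde u/L$ and $\phi=2\pi y$.

The density of $\tilde u$ is $p(\tilde u)/\sum_{k\in\mathbb Z^d}p(\tilde u+k)$. By Poisson summation, the denominator is $1+O(de^{-2\pi^2L^2})$ uniformly. This gives the law of $X$. Since $\sqrt d\,\theta$ has integer entries, an LWE input gives $\phi=\omega\theta^\top X+2\pi N$ modulo $2\pi$, with $N$ independent of $X$. We have $\E e^{2\pi iN}=c_0$. The uniform case is immediate.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:trial}}

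Write $\sigma=2T-1$ and $\Delta(z)=\varsigma b\nu h(z)/2$.

(i) For a small $s_0$, let $Z=-(4/s_0)\,\sigma\,\delta\,\one\{Y^c\le s_0\}$. On $[0,s_0]$ we have $1-s_0\le G_t\le1$. Since $e\equiv1/2$, formula \eqref{eq:model} gives $\E[Z\mid X]=\Delta(\theta^\top X)+O(s_0)$ uniformly. For standard Gaussian $X$ and bounded $r$, we have $\|\E[Xr(X)]\|\le\sup|r|$. Hence
\[
\E Z=\frac{\varsigma b\nu}{3}+O(s_0),\qquad\Big\|\E[ZX]-\frac{\varsigma b\nu}{6}\,e^{-1/2}\,\theta\Big\|=O(s_0).
\]
The empirical means over $n$ records have mean squared error $O(d/(ns_0^2))$. Take $s_0$ inverse-polynomially small and $n$ polynomially large. With probability at least $1-\eps/8$, we then recover $\varsigma$ and a unit vector within $c\sqrt\eps/\gamma$ of $\theta$, for any chosen constant $c>0$. The curves are $\gamma$-Lipschitz in $z$, and the plug-in estimate always has $\Err\le4$. Thus $\E\Err\le\eps$.

(ii) A record can be generated from a sign $V$ with $\E[V\mid X,T]=b\cos\gamma z-\sigma\Delta(z)$. Take $Y$ uniform on $[0,2]$ if $V=1$, and $Y>1$ otherwise. It is therefore enough to simulate $(X,\sigma,V)$. Under \eqref{eq:prop},
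\begin{align*}
\E[\sigma\mid X]&=\varsigma\nu\,h(z)\cos\gamma z,\\
\E[V\mid X]&=b\,\big(1-\nu^2h(z)^2/2\big)\cos\gamma z,\\
\E[\sigma V\mid X]&=\Delta(z)\,(2\cos^2\gamma z-1)=\Delta(z)\cos2\gamma z .
\end{align*}
The last line shows that the confounding has moved the treatment effect to high frequency. Expanding the products gives a finite sum
\[
\Prob(\sigma,V\mid X)=\frac14\Big[1+\sum_l\alpha_l\,\chi_l(\sigma,V)\cos(\omega_lz+\psi_l)\Big],
\]
where $\chi_l\in\{\sigma,V,\sigma V\}$, $\alpha_l\ge0$ and $2\pi d\le\gamma-2\le\omega_l\le2\gamma+1$. None of these coefficients depends on $\theta$. The amplitudes of $h$ sum to one, so
\[
\bar\alpha:=\sum_l\alpha_l\le\nu+b(1+\nu^2/2)+b\nu/2<c_0 .
\]

For each input pair, choose $l$ with probability $\alpha_l/\bar\alpha$ and apply Lemma~\ref{lem:lift} at frequency $\omega_l$. Then draw $(\sigma,V)$ with probabilities
\[
\tfrac14\big[1+(\bar\alpha/c_0)\,\chi_l(\sigma,V)\cos(\phi+\psi_l)\big].
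\]
In the law described by the lemma, $X$ is independent of $l$. LWE inputs therefore produce the observational study. Uniform inputs make $(\sigma,V)$ uniform and independent of $X$, which is the trial with $b=0$. Over polynomially many records, the total variation error is $o(1)$. Assumption~\ref{ass:lwe} gives the indistinguishability. Both signs are indistinguishable from the same trial, so they are indistinguishable from each other.

(iii) The simulation above is also valid for $\nu=0$. Given a learner with values clipped to $[0,1]$, put $f=3-2\hS_0(1,\cdot)-2\hS_1(1,\cdot)$. In $L^2$, we have $\|f-b\cos\gamma z\|^2\le8\Err(\hS)$. If $\E\Err\le b^2/1000$, Markov's inequality gives $\|f-b\cos\gamma z\|\le0.3\,b$ with probability at least $9/10$. Since $\E\cos^2\gamma z\ge1/2$ and $|\E[V\mid X]|\le b$, on this event
\[
\E[Vf(X)]\ge\tfrac{31}{64}b^2-0.3\,b^2>b^2/6 .
\]
For uniform inputs, $\E[Vf(X)]=0$ for every $f$. Estimating this correlation from $O(b^{-4})$ fresh simulated triples distinguishes the two cases with constant advantage, a contradiction. \qed

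\subsection{Proof of Theorem~\ref{thm:blind}}

\emph{A balancer gives a weak agnostic learner.} Let $X\sim P$ and $|\E[\rho\,\ell(X)]|\ge\eps$. We use only a balancer with accuracy $\kappa\eps/32$ at this same $P$.

If $|\E\rho|\ge\eps/2$, one of the constants $\pm1$ is a suitable output. Otherwise $|\Cov(\rho,\ell(X))|\ge\eps/2$. Lemma~\ref{lem:tilt} with $m=1$ then lets us sample from a law $Q$ with $|\E_Q\ell-\E_P\ell|\ge\kappa\eps/8$.

Condition on $X_1,\dots,X_n$ and the seed of the balancer. Let $D_i$ be the change in the conditional mean of $w_i$ when the law of the second sample changes from $P$ to $Q$. Accuracy under both laws gives
\[
\sum_i\E|D_i|\ \ge\ \Big|\E\sum_iD_i\,\ell(X_i)\Big|\ \ge\ \kappa\eps/16 .
\]
Draw the first sample, the seed, and independent uniform indices $i,k\le n$. Define $f(x)$ as the weight $w_i$ obtained when the second sample consists of $k-1$ fixed draws from $Q$, then $x$, then $n-k$ fixed draws from $P$. Telescoping over $k$ and applying Jensen's inequality,
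\[
\E\,|\E_Qf-\E_Pf|\ge\alpha:=\kappa\eps/(16n^2).
\]
The quantity $|\E_Qf-\E_Pf|$ is at most one, so it is at least $\alpha/2$ with probability at least $\alpha/2$. Since $c_\rho\le1/4$, on this event $|\Cov(\rho,f(X))|\ge2\alpha$. Then one of $\pm f,\pm1$ has correlation at least $\alpha$ with $\rho$. Draw $O(1/\alpha)$ such functions, and select the best among them, their negatives and the constants on a fresh sample of polynomial size. With probability at least $2/3$, the result has correlation at least $\alpha/2$.

\emph{A weak agnostic learner gives a balancer.} This is the boosting argument of \cite{hkrr}. Let $q=dQ/dP$, and maintain a function $v$ with values in $[0,2]$, starting from $v=1$. With probability $1/2$, take $X\sim Q$ and $\rho=1/2$. Otherwise take $X\sim P$ and $\rho=-v(X)/2$. Then $\E[\rho\,u(X)]=\E_P[(q-v)u]/4$ for every bounded $u$.

As long as some $\ell$ has $|\E_P[(q-v)\ell]|\ge\eps/2$, repeated runs of the learner, validated on fresh data, give $f$ with $\E_P[(q-v)f]\ge\beta'=1/\poly(d,1/\eps)$. Replacing $v$ by $v+\beta'f$, clipped to $[0,2]$, lowers $\E_P(q-v)^2$ by at least $\beta'^2$. We stop when no function passes validation, which happens after at most $\beta'^{-2}$ updates. Polynomially many samples make the total failure probability at most $\eps/8$. Give weight $v(X_i)/n'$ to $n'\ge2$ unused points of the first sample, and weight zero to the rest. The bias is at most $\eps/2+3\eps/8$. This proves (i).

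\emph{Learning the one-neuron model.} Let $\Gamma$ be an antiderivative of $z\mapsto\exp(\min\{z,0\})$. It is convex, and $\Gamma'$ is $1$-Lipschitz. In arm $t$, we use a censored version of the matching loss of \cite{auer}:
\[
L(\theta)=\E\big[Y^c\,\Gamma(\theta^\top X)-\delta\,\theta^\top X\ \big|\ T=t\big].
\]
Put $r(x)=\E[Y^c\mid X=x,T=t]\ge\eta\tau e^{-\tau}$. The hazard is constant in time, so $\E[\delta\mid X=x,T=t]=r(x)\Gamma'(\theta_t^\top x)$. Convexity and the Lipschitz bound give
\[
\Gamma(z)-\Gamma(z')-\Gamma'(z')(z-z')\ge\tfrac12\big(\Gamma'(z)-\Gamma'(z')\big)^2 .
\]
Consequently,
\[
L(\theta)-L(\theta_t)\ge\tfrac12\eta\tau e^{-\tau}\,\E_{P_t}\big(\Gamma'(\theta^\top X)-\Gamma'(\theta_t^\top X)\big)^2 .
\]
The loss $L$ is convex, and its stochastic gradients have second moment at most $Kd/\eta$. After $N$ steps, averaged projected stochastic gradient descent on the unit ball has expected excess loss at most $K(d/(\eta N))^{1/2}$. The survival functions are $\tau$-Lipschitz in the hazard, and passing from $P_t$ to the population costs a factor $1/\eta$. This proves the first part of (ii).

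\emph{Hardness of balancing it.} We may assume $c\le1$. Apply Lemma~\ref{lem:lift} in dimension $d'=\lfloor d^{c/3}\rfloor$ at frequency $\omega=9d'$. Complete $X$ with independent Gaussian coordinates and $\theta$ with zeros. Put $\rho=\cos\phi$ and $\ell(x)=\exp(-\tau\Gamma'(\theta^\top x))$.

The function $F(z)=\exp(-\tau\Gamma'(z))\,e^{-z^2/2}/\sqrt{2\pi}$ is continuous and has an integrable second derivative on each half-line. Its derivative jumps by $j_0=\tau e^{-\tau}/\sqrt{2\pi}$ at zero. For LWE inputs, two integrations by parts and the Riemann--Lebesgue lemma give
\[
\E[\rho\,\ell(X)]=c_0\int F(z)\cos\omega z\,dz=-\frac{c_0j_0+o(1)}{\omega^2}.
\]
This has order $d^{-2c/3}$, which is much larger than $d^{-c}$. By the first step of the proof, a balancer with accuracy $d^{-c}$ at $\mathcal N(0,I_d)$ produces, with probability at least $2/3$, a function $f$ with $\E[\rho f(X)]\ge1/\poly(d)$. For uniform inputs, this correlation is zero for every $f$. Testing it on fresh pairs contradicts Assumption~\ref{ass:lwe} in dimension $d'$. \qed

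\end{document}
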